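# A Sharp Threshold on the Frequency of γ-Epochs for Non-Bayesian Social Learning on Independent Class $\mathcal P^*$ Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how aperiodic the connectivity of a network may be if linear non-Bayesian social learning is to be guaranteed. Parasnis, Franceschetti and Touri stated that, on independent chains in Class $\mathcal P^*$, infinitely many $\gamma$-epochs suffice for learning an identifiable state. We show that this is false and find the exact worst-case requirement. Let $N(t)$ be the expected number of epochs before time $t$. Under their assumptions, and provided the joint signal distribution has full support, learning occurs almost surely if $\sum_t (N(t)/t)^{4/3}=\infty$. Conversely, for every non-decreasing $f\ge0$ with $\sum_t (f(t)/t)^{4/3}<\infty$, we construct a deterministic symmetric network of four agents in which $N(t)\ge f(t)$ for large $t$ and learning fails with probability arbitrarily close to one. These agents have independent signals, and each would learn the truth in isolation. Under the assumptions of the positive result, we also bound the false beliefs almost surely by $\exp(-cN(t)+o(t^{1/4}))$ and show that neither term can be improved in order.

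## 1 INTRODUCTION

People who try to identify an unknown state of the world rely both on their own observations and on the opinions of others. In the model of Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi [1], each agent averages her Bayesian posterior with her neighbors' beliefs. On a fixed strongly connected network with positive self-confidences, this leads everyone to an identifiable true state that someone initially considers possible [1, 2].

Real networks, however, may be well connected only occasionally. Parasnis, Franceschetti and Touri [3] modeled this through *$\gamma$-epochs*: short intervals in which every agent influences a sufficiently informed set of agents who are attending to their signals. Their main theorem asserts that, on independent chains in Class $\mathcal P^*$, infinitely many epochs imply learning, however far apart they are.

We show that the spacing matters. Between epochs, a network can undo a Bayesian update while gaining almost no confidence in the true state. Doing so takes time, and the boundary between success and failure lies at about $t^{1/4}$ epochs in $t$ steps.

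Our contributions are the following.

1. ***A Lower Bound on the Number of Epochs:*** Theorem 1 gives four-agent networks that satisfy all the assumptions of [3] and fail to learn with high probability. Their epoch count can eventually exceed any non-decreasing $f$ with $\sum_t(f(t)/t)^{4/3}<\infty$. This disproves Theorem 1(ii) of [3], and the part of its Theorem 1(i) that rests on recurring epochs.
2. ***A Matching Criterion for Learning:*** Theorem 2(i) shows that $\sum_t(N(t)/t)^{4/3}=\infty$ is sufficient. To the assumptions of [3] we add only that every signal profile has positive probability, and Example 1 shows that this cannot be dropped. Nothing is assumed about self-confidence outside the epochs.
3. ***The Rate of Learning:*** The conclusion of [3] asks for rates in terms of the number of epochs. Theorem 2(ii) gives an almost-sure rate under the same assumptions, and Section 5.2 shows that it is optimal in the worst case.

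The threshold identifies the epoch counts that *guarantee* learning. A particular chain below it may still learn.

*Related works:* Molavi and Jadbabaie [2] treated fixed networks in which the true signal distribution may be a mixture of false ones. They used an induction on the forecast horizon, which [3] adapts to time-varying weights. Remark 1 locates the step at which the adaptation fails. Our signal structure is of the kind used in Example 1 of [2]. Exponential rates for fixed networks appear in [4], and [5] allows time-varying weights with self-confidences bounded below.

The works [6, 7, 8] limit how quickly the weights placed on *neighbors* may vanish. They concern rules that make a full Bayesian update at every step, whereas our threshold comes from small weights on the Bayesian update itself. For a single agent, such damped updates form the quasi-Bayes or predictive recursion [9, 10], which is known to fit a mixture distribution to the data. Our construction exploits this behavior. Class $\mathcal P^*$ is developed in [11].

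Section 2 defines the model, and Section 3 proves a property of Class $\mathcal P^*$. Section 4 states and proves the main results, Section 5 derives consequences, and Section 6 concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $[u,v)=\{u,\dots,v-1\}$. For stochastic matrices $A(t)$, we let $A(t:s)=A(t-1)\cdots A(s)$ and $A(s:s)=I$. For a distribution $\mu$ and a function $g$ on a finite set, $\mu(g)=\sum_\theta g(\theta)\mu(\theta)$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. Results of [3] are numbered as in its arXiv version.

## 2 PROBLEM FORMULATION

### 2.1 The Learning Model

Let $\Theta$ be a finite set of states and $\theta^*$ the true state. At each time $t\ge1$, agent $i\in[n]$ observes a signal $\omega_{i,t}$ in a finite set $S_i$. The profiles $\omega_t\in S=\prod_iS_i$ are i.i.d. with law $l(\cdot|\theta^*)$. Agent $i$ knows the marginals $l_i(\cdot|\theta)$, all of whose entries are at least $l_0>0$. We abbreviate $l_i^*=l_i(\cdot|\theta^*)$.

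Let $\Theta_i^*=\{\theta:l_i(\cdot|\theta)=l_i^*\}$ and $\Theta^*=\bigcap_i\Theta_i^*$. A set $\mathcal O\subset[n]$ is *observationally self-sufficient* if $\bigcap_{j\in\mathcal O}\Theta_j^*=\Theta^*$. The true state is *identifiable* if $\Theta^*=\{\theta^*\}$.

The network is a random sequence of row-stochastic matrices $A(t)=(a_{ij}(t))$. Starting from deterministic priors, the beliefs evolve by

$$
\mu_{i,t+1}=a_{ii}(t)\,\mathrm{BU}_{i,t+1}+\sum_{j\ne i}a_{ij}(t)\mu_{j,t},\qquad
\mathrm{BU}_{i,t+1}(\theta)=\frac{l_i(\omega_{i,t+1}|\theta)\mu_{i,t}(\theta)}{m_{i,t}(\omega_{i,t+1})},\tag{1}
$$

where $m_{i,t}(s)=\sum_\theta l_i(s|\theta)\mu_{i,t}(\theta)$ is agent $i$'s forecast of her next signal.

### 2.2 Forecasts and Learning

Agent $i$ *asymptotically learns the truth* if $\mu_{i,t}(\theta^*)\to1$. Her beliefs *weakly merge to the truth* if, for every $k$, her forecasts

$$m^{(k)}_{i,t}(s_1,\dots,s_k)=\sum_\theta\mu_{i,t}(\theta)\prod_{r=1}^kl_i(s_r|\theta)$$

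converge to $\prod_rl_i^*(s_r)$. The limit $\mu_{i,t}(\Theta^*)\to1$ implies weak merging, and it implies learning when $\theta^*$ is identifiable.

## 3 Revisiting Class $\mathcal P^*$: A Return Inequality

Write $\bar A(t)=\mathbb E A(t)$ and $\bar a_i(t)=\mathbb E a_{ii}(t)$.

**Definition 1 (Class $\mathcal P^*$ [11]).** A chain of independent stochastic matrices belongs to $\mathcal P^*$ if there are $p^*>0$ and deterministic stochastic vectors $\pi(t)\ge p^*\mathbf 1$ such that $\pi^T(t+1)\bar A(t)=\pi^T(t)$ for all $t$.

Every doubly stochastic chain qualifies. The next lemma says that, in such a chain, an agent who updates often enough must meet her own earlier updates again. Its proof is the standard second-moment argument for recurrence.

**Lemma 1.** *Let the chain belong to $\mathcal P^*$. Fix an agent $i$ and numbers $c_t\in[0,1]$ for $t\in[u,v)$. Put $b_t=\bar a_i(t)c_t$ and $b=\sum_tb_t$. Then*

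$$2\sum_{u\le s<t<v}b_t\,\bar A(t:s+1)_{ii}\,b_s\ge(p^*b)^2-b.$$

**Proof.** Run a Markov chain backward in time, with $\xi_v\sim\pi(v)$ and $\mathbb P(\xi_t=k\mid\xi_{t+1}=j)=\bar A(t)_{jk}$. Then $\xi_t\sim\pi(t)$. The events $E_t=\{\xi_{t+1}=\xi_t=i\}$ satisfy $p^*\bar a_i(t)\le\mathbb P(E_t)\le\bar a_i(t)$ and

$$\mathbb P(E_s\cap E_t)\le\bar a_i(t)\,\bar A(t:s+1)_{ii}\,\bar a_i(s)\qquad(s<t).$$

Now apply $\mathbb EV^2\ge(\mathbb EV)^2$ to $V=\sum_tc_t1_{E_t}$. $\square$

## 4 The Main Results and their Derivation

**Definition 2 ($\gamma$-epoch [3]).** An interval $[s,s']$ is a *$\gamma$-epoch* if each agent $i$ has an observationally self-sufficient set $\mathcal O_i$ with the following property. For every $j\in\mathcal O_i$, some $t\in\{s+1,\dots,s'\}$ satisfies $a_{jj}(t)\ge\gamma$ and $A(t:s)_{ji}\ge\gamma$.

The first six assumptions below are those of [3].

- **I (Recurring epochs).** There are $\gamma>0$, $B\in\mathbb N$ and deterministic times $1\le t_1<t_2<\cdots$ with $t_{2k}-t_{2k-1}\le B$ and $\sum_k\mathbb P(D_k)=\infty$. Here $D_k$ is the event that $[t_{2k-1},t_{2k}]$ is a $\gamma$-epoch.
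- **II (Positive prior).** $\mu_{1,0}(\theta^*)>0$.
- **III (Initial connectivity).** For some a.s. finite time $T$, $\mathbb E\log A(T:0)_{i1}>-\infty$ for all $i$.
- **IV (Class $\mathcal P^*$).** $\{A(t)\}\in\mathcal P^*$.
- **V (Independent chain).** The matrices $A(t)$ are independent.
- **VI (Exogenous network).** The sequences $\{A(t)\}$ and $\{\omega_t\}$ are independent of each other.
- **VII (Full support).** $l(s|\theta^*)>0$ for every $s\in S$.

Assumption VII holds whenever the agents' signals are independent, and it also permits correlation. We count epochs by

$$N(u,v)=\sum_{k:\ u\le t_{2k-1},\ t_{2k}<v}\mathbb P(D_k),\qquad N(t)=N(0,t).$$

Since the candidate intervals are disjoint,

$$N(u,v)\ge N(v)-N(u)-1,\qquad N(u,v+1)\le N(u,v)+1.\tag{2}$$

Our lower bound uses the *coin model*. It has four agents and a finite set $\Theta\subset(0,1)$. In state $\theta$, the agents' signals are independent Bernoulli$(\theta)$ variables. The agents share a prior that has mean $\theta^*$ and gives $\theta^*$ a mass $p_0\in(0,1)$. An instance is the uniform prior on $\{\frac14,\frac12,\frac34\}$ with $\theta^*=\frac12$. Each agent could learn $\theta^*$ alone by Bayes' rule.

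**Theorem 1.** *Consider the coin model. Let $\eta>0$, and let $f:\mathbb N\to[0,\infty)$ be non-decreasing with $\sum_t(f(t)/t)^{4/3}<\infty$. There is a deterministic chain of symmetric stochastic matrices such that Assumptions I–VII hold with $\gamma=1/3$ and $B=1$, $N(t)\ge f(t)$ for all large $t$, and*

$$\mathbb P\big(|\mu_{i,t}(\theta^*)-p_0|\le\eta\ \text{ for all }i\text{ and }t\big)\ge1-\eta .$$

**Theorem 2.** *Suppose Assumptions I–VII hold.*

*(i) If $\sum_t(N(t)/t)^{4/3}=\infty$, then $\mu_{i,t}(\Theta^*)\to1$ a.s. for every $i$. Hence all beliefs weakly merge to the truth a.s., and all agents learn the truth a.s. if $\theta^*$ is identifiable.*

*(ii) There is $c>0$, depending only on $n$, the signal structure, $p^*$, $\gamma$ and $B$, such that almost surely*

$$\max_i\mu_{i,t}(\Theta\setminus\Theta^*)\le\exp\big(-cN(t)+o(t^{1/4})\big).$$

Thus, under Assumptions I–VII and identifiability, a non-decreasing eventual lower bound $f\ge0$ on $N$ guarantees learning **if and only if** $\sum_t(f(t)/t)^{4/3}=\infty$.

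The following heuristic explains the exponent. An update with weight $a$ and forecast error $x$ raises the belief in $\theta^*$ by about $ax^2$ on average. It also corrects the forecast by about $ax$. An epoch leaves a forecast error of order one. If that error is released gradually over $L$ steps, it can be removed while the updating agents have $x\approx1/(aL)$, for a total gain of $1/(aL)$. Signal noise forces $x^2\gtrsim a$, which adds a gain of $a^2L$. The smallest sum is of order $L^{-1/3}$, attained at $a=L^{-2/3}$. With $L\approx t/N(t)$, the gain per step is $(N(t)/t)^{4/3}$.

### Proof of Theorem 1

We may assume $\eta\le\frac12\min(p_0,1-p_0)$. Put

$$\Delta=\min_{\theta\ne\theta^*}|\theta-\theta^*|,\qquad\kappa=p_0(1-p_0)\Delta^2,\qquad\Lambda=4/\kappa .$$

Let $p_{i,t}=\mu_{i,t}(\theta^*)$ and $x_{i,t}=m_{i,t}(1)-\theta^*$. Both are affine in the belief, and $x_{i,0}=0$. Let $\tau$ be the first time at which $|p_{i,t}-p_0|>\eta$ for some $i$.

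**One Bayesian update.** Consider a belief with mean $m=\theta^*+x$, variance $\sigma^2$ and mass $p$ at $\theta^*$. Let $\hat x,\hat p$ be the posterior values after a signal $\omega$. Bayes' rule gives $\hat x=x+\sigma^2(\omega-m)/(m(1-m))$, so

$$\mathbb E\hat x=\Big(1-\frac{\sigma^2}{m(1-m)}\Big)x .$$

Since $p(1-p)\Delta^2\le\sigma^2\le m(1-m)\le\frac14$, we obtain

$$|\mathbb E\hat x|\le(1-\kappa)|x|\quad\text{whenever }|p-p_0|\le\eta.\tag{3}$$

Also $|\hat p-p|\le|x|/l_0$ and $\mathbb E\hat p-p=px^2/(m(1-m))$. Therefore

$$\mathbb E(\hat p-p_0)^2-(p-p_0)^2\le3x^2/l_0^2.\tag{4}$$

**One phase.** Define the symmetric matrices $A_{\rm mix}=(\mathbf 1\mathbf 1^T-I)/3$,

$$
A_{\rm obs}=\begin{pmatrix}0&1&0&0\\1&0&0&0\\0&0&1&0\\0&0&0&1\end{pmatrix},\qquad
Q(a,\beta)=\begin{pmatrix}a&1-a-\beta&\beta&0\\1-a-\beta&a&0&\beta\\\beta&0&0&1-\beta\\0&\beta&1-\beta&0\end{pmatrix}.
$$

For an integer $R\ge3\Lambda$, put $L=R^3$ and $a=R^{-2}$. A *phase with parameter $R$* consists of the $L$ stochastic matrices

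$$A_{\rm mix},\quad A_{\rm obs},\quad Q(a,2/\ell)\ \text{ for }\ell=L,L-1,\dots,3 .$$

If a phase starts at time $s\ge1$, then $[s,s+1]$ is a $\frac13$-epoch: take $\mathcal O_i=\{j\}$ with $j\in\{3,4\}\setminus\{i\}$. During the phase, agents 3 and 4 make one full Bayesian update. They then pass the resulting forecast errors slowly to agents 1 and 2, who remove them.

Define

$$\alpha_t=\max_{i=1,2}\|x_{i,t}1_{\{\tau>t\}}\|_2,\qquad\alpha'_t=\max_{i=3,4}\|x_{i,t}1_{\{\tau>t\}}\|_2 .$$

In a step with matrix $Q(a,\beta)$, the conditional variances of $x_{1,t+1}$ and $x_{2,t+1}$ are at most $a^2$. Hence (3) and Minkowski's inequality give

$$\alpha_{t+1}^2\le\big((1-\kappa a-\beta)\alpha_t+\beta\alpha_t'\big)^2+a^2,\qquad\alpha'_{t+1}\le\beta\alpha_t+(1-\beta)\alpha_t'.\tag{5}$$

Let $U_\ell=(\Lambda/R)(1+3\ell/L)$. Then $U_\ell-U_{\ell-1}\le1/L$ and $\kappa aU_\ell\ge4/L$. Suppose that

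$$\max(\alpha,\alpha')\le4\Lambda/R=U_L\quad\text{at the start of the phase.}\tag{6}$$

We claim that, just before the step indexed by $\ell$,

$$\alpha\le U_\ell,\qquad\alpha'\le U_\ell+\ell/L.\tag{7}$$

This holds for $\ell=L$. Indeed, $A_{\rm mix}$ has zero diagonal and preserves (6), $A_{\rm obs}$ only swaps the beliefs of agents 1 and 2, and $\alpha'\le1$ always.

Assume (7) for some $\ell\ge3$. With $\beta=2/\ell$,

$$(1-\kappa a-\beta)\alpha+\beta\alpha'\le U_\ell-\kappa aU_\ell+2/L\le U_{\ell-1}-1/L .$$

By (5), the next value of $\alpha^2$ is at most $U_{\ell-1}^2-U_{\ell-1}/L+R^{-4}\le U_{\ell-1}^2$. The next value of $\alpha'$ is at most $U_\ell+(\ell-2)/L\le U_{\ell-1}+(\ell-1)/L$. This proves the claim.

The phase therefore ends with $\max(\alpha,\alpha')\le U_2+2/L\le2\Lambda/R$. So (6) holds for the next phase if its parameter is at most $2R$. Moreover,

$$\sum_{t\in\text{phase}}\sum_ia_{ii}(t)\,\mathbb E[x_{i,t}^2;\tau>t]\le2U_L^2+2LaU_L^2\le\frac{64\Lambda^2}{R}.\tag{8}$$

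**The schedule.** Let $g_j$ be the least element of $\{1,8,8^2,\dots\}$ that is at least $f(8^{j+2})$. Put $R_j=2^jg_j^{-1/3}$. By monotonicity,

$$f(s)^{4/3}s^{-1/3}\le2^{4/3}\sum_{s\le t<2s}(f(t)/t)^{4/3}.\tag{9}$$

Hence $\sum_jg_j/R_j=\sum_jg_j^{4/3}2^{-j}<\infty$, and in particular $R_j\to\infty$. Each $R_j$ is a power of two, and $R_{j+1}\le2R_j$.

Choose $j_0\ge1$ so that $R_j\ge3\Lambda$ for $j\ge j_0$. Set $A(0)=A_{\rm mix}$. Then, for $j=j_0,j_0+1,\dots$, run $g_j$ phases with parameter $R_j$. Condition (6) holds for every phase by induction.

The $j$-th group of phases takes $8^j$ steps and ends by time $8^{j+1}$. Thus $N(t)\ge g_j\ge f(t)$ for $t\in[8^{j+1},8^{j+2})$. There are infinitely many phases, the chain is doubly stochastic, and $A(2:0)=A_{\rm mix}^2$ is positive. So Assumptions I–VII hold.

**The beliefs stay near the prior.** Let $V_t=\sum_i(p_{i,t}-p_0)^2$. Convexity, double stochasticity and (4) bound the conditional mean of $V_{t+1}-V_t$ by $3l_0^{-2}\sum_ia_{ii}(t)x_{i,t}^2$. Stopping at $\tau$ and using (8), we obtain for every $t$

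$$\eta^2\,\mathbb P(\tau\le t)\le\mathbb EV_{\tau\wedge t}\le\frac{192\Lambda^2}{l_0^2}\sum_{j\ge j_0}\frac{g_j}{R_j}.$$

The right side is at most $\eta^3$ if $j_0$ is large enough. $\square$

**Remark 1.** Weak merging also fails on $\{\tau=\infty\}$, because

$$m^{(2)}_{i,t}(1,1)-2\theta^*m_{i,t}(1)+(\theta^*)^2=\sum_\theta(\theta-\theta^*)^2\mu_{i,t}(\theta)\ge(1-p_0-\eta)\Delta^2 .$$

The gap in [3] lies in the induction for its Lemma 1. That argument needs the forecast error at time $t+1$, multiplied by $a_{ii}(t)$, to vanish. The inductive hypothesis gives this with the factor $a_{ii}(t+1)$. In our chain, $a_{33}(t)=1$ and $a_{33}(t+1)=0$ infinitely often. This objection does not apply when self-confidences are bounded below.

### Using Class $\mathcal P^*$ to Limit the Erasure of Updates

We now show that no network can do better than the one above. Assumptions I–VII are in force. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $n$, the signal structure, $p^*$, $\gamma$ and $B$.

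Let $\mathcal F_t=\sigma(\omega_1,\dots,\omega_t,A(0),\dots,A(t-1))$ and $\mathcal G_t=\mathcal F_t\vee\sigma(A(t))$. Since $A(t)$, $\omega_{t+1}$ and $\mathcal F_t$ are mutually independent, the belief profile is a Markov process. We write $\mathbb E_u$ for expectation when it starts at time $u$ from a given, arbitrary profile. Define

$$q_{i,t}=\mu_{i,t}(\Theta\setminus\Theta_i^*),\qquad e_{i,t}=\sum_s|m_{i,t}(s)-l_i^*(s)|,\qquad Z_t=\sum_i\pi_i(t)\mu_{i,t}(\Theta\setminus\Theta^*).$$

Then $e_{i,t}\le2q_{i,t}$ and $q_{i,t}\le Z_t/p^*$. A Bayesian update multiplies each mass by a factor in $[l_0,1/l_0]$. Hence, for $s\le t$,

$$\mu_{j,t}(\theta)\ge l_0^{t-s}A(t:s)_{ji}\,\mu_{i,s}(\theta),\qquad Z_t\le l_0^{-(t-s)}Z_s/p^*.\tag{10}$$

For a time interval $I$, put

$$W_I=\sum_{t\in I}\sum_i\bar a_i(t)q_{i,t},\qquad K_I=\sum_{t\in I}\sum_i\bar a_i(t)e_{i,t}^2,\qquad d_t=\sum_i\bar a_i(t)q_{i,t}e_{i,t}.$$

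Here $W_I$ measures how much Bayesian updating is applied to distinguishable false states. The accumulated forecast error $K_I$ is controlled by Lemma 4 in the appendix. The quantity $d_t$ bounds the drift of the beliefs, by Lemma 5. That lemma also supplies the test functions $\psi_i$ and $h_i$ used below.

***1) Small Forecast Errors Allow Little Updating.*** Updates inject noise, and by Lemma 1 this noise returns to the updating agent's own forecast. The difficulty is that the updates of other agents may cancel it on the way. We handle this with an inequality that improves its own constant.

**Lemma 2.** *For $I=[u,v)$ of length $L$ and every profile at time $u$,*

$$\mathbb E_uW_I\le C\big(1+\sqrt{L\,\mathbb E_uK_I}\big).$$

**Proof.** Write $W=W_I$, $K=K_I$ and $\lambda=\sqrt{L\,\mathbb E_uK}$. Norms are taken under $\mathbb E_u$.

*Step 1: correlating beliefs with past signals.* Fix $i$. Let $\Phi_t=\sum_{s=u}^{t-1}\psi_i(\omega_{s+1})$ and $\Phi^*=\max_{t\in I}|\Phi_t|$. The inequalities of Doob and Hoeffding give $\|1+\Phi^*\|_6\le C\sqrt L$. Define

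$$y_{j,t}=\mathbb E_u[\Phi_t\,\mu_{j,t}(h_i)],\qquad b_t=\bar a_i(t)\,\mathbb E_u\mu_{i,t}(h_i^2),\qquad b=\sum_{t\in I}b_t .$$

Split $\Phi_{t+1}=\Phi_t+\psi_i(\omega_{t+1})$ and apply the two parts of Lemma 5 to the two terms. This gives $y_{j,u}=0$ and

$$y_{j,t+1}=\sum_k\bar A(t)_{jk}\,y_{k,t}+1_{\{j=i\}}b_t+O\big(\mathbb E_u[(1+\Phi^*)d_t]\big).$$

Stochastic matrices do not increase the maximum norm, so

$$y_{i,t}\ge\sum_{s=u}^{t-1}\bar A(t:s+1)_{ii}\,b_s-C\varepsilon,\qquad\varepsilon:=\mathbb E_u\Big[(1+\Phi^*)\sum_{s\in I}d_s\Big].\tag{11}$$

We have $\sum_{s\in I}d_s\le\sqrt{WK}$. Hölder's inequality with exponents $6,3,2$ therefore gives $\varepsilon\le C\lambda\|W\|_{3/2}^{1/2}$.

On the other hand, $|\mu_{i,t}(h_i)|\le e_{i,t}$ implies $y_{i,t}^2\le L\,\mathbb E_ue_{i,t}^2$. Since $b_t\le\bar a_i(t)$, Cauchy–Schwarz gives $\sum_tb_ty_{i,t}\le\lambda\sqrt b$. Multiply (11) by $b_t$, sum over $t$, and use Lemma 1:

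$$\tfrac12\big((p^*b)^2-b\big)\le\lambda\sqrt b+Cb\varepsilon .$$

Hence $b\le C(1+\lambda+\varepsilon)$, the case $b\le1$ being trivial. Using $\mu_{i,t}(h_i^2)\ge cq_{i,t}$ and summing over $i$, we get

$$\mathbb E_uW\le C\big(1+\lambda+\lambda\|W\|_{3/2}^{1/2}\big).\tag{12}$$

*Step 2: controlling the higher moment.* Fix a horizon $\bar t$. Let $\Gamma\ge1$ be the least constant such that $\mathbb E_uW\le\Gamma(1+\lambda)$ for all $0\le u<v\le\bar t$ and all starting profiles. It is finite because $W\le n\bar t$.

Consider one such interval and profile. Let $M=\max_{t\in I}\mathbb E_u[K|\mathcal F_t]$. By the Markov property,

$$\mathbb E_u[W_{[t,v)}|\mathcal F_t]\le U:=\Gamma(1+\sqrt{LM})\qquad(t\in I).$$

Doob's maximal inequality bounds the probability of $\{M\ge x\}$ by $\mathbb E_uK/x$. Integrating gives $\mathbb E_uM^{3/4}\le4(\mathbb E_uK)^{3/4}$, so $\|U\|_{3/2}\le C\Gamma(1+\lambda)$.

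We next use the argument of the Garsia–Neveu lemma [12]. Let $J_t=W_{[u,t+1)}$, which is $\mathcal F_t$-measurable, and let $J_{u-1}=0$. Convexity and summation by parts give

$$W^{3/2}\le\tfrac32\sum_{t\in I}J_t^{1/2}(J_t-J_{t-1})=\tfrac32\sum_{t\in I}\big(J_t^{1/2}-J_{t-1}^{1/2}\big)W_{[t,v)} .$$

Condition the $t$-th term on $\mathcal F_t$ and apply Hölder's inequality:

$$\mathbb E_uW^{3/2}\le\tfrac32\,\mathbb E_u[W^{1/2}U]\le\tfrac32\|W\|_{3/2}^{1/2}\|U\|_{3/2}.$$

Thus $\|W\|_{3/2}\le C\Gamma(1+\lambda)$. Substituting in (12) yields

$$\mathbb E_uW_I\le C\sqrt\Gamma\,(1+\lambda^2)=C\sqrt\Gamma\,(1+L\,\mathbb E_uK_I).\tag{13}$$

*Step 3: bounding $\Gamma$.* If $\lambda>L$, then $W\le nL\le n\lambda$. Otherwise, split $I$ into $r=\max(1,\lceil\lambda\rceil)$ intervals of length at most $2L/r$. Apply (13) to each piece and average over its starting profile. Summing gives

$$\mathbb E_uW\le C\sqrt\Gamma\,(r+2\lambda^2/r)\le C'\sqrt\Gamma\,(1+\lambda).$$

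We may take $C'\ge n$. Minimality then gives $\Gamma\le C'\sqrt\Gamma$, so $\Gamma\le C'^2$ for every horizon. $\square$

***2) Many Epochs Require Much Updating.*** Each epoch makes the false beliefs fluctuate. Unless drift compensates, these fluctuations decrease a concave function of the beliefs.

**Lemma 3.** *Let $I=[u,v)$ have length $L$, and let $k=\mathbb E_uK_I$. For every profile at time $u$,*

$$N(u,v)\,\mathbb E_u\sqrt{Z_v}\le C\big(\sqrt{Z_u}+k^{1/2}+L^{1/4}k^{3/4}\big).$$

**Proof.** Once $Z_t$ vanishes it stays zero, and we interpret all the ratios below as zero from then on. Fix $i$, and put

$$X_t=\sum_j\pi_j(t)\mu_{j,t}(h_i),\qquad Y_t^\pm=Z_t\pm X_t,\qquad\Psi_t=\sqrt{Y_t^+}+\sqrt{Y_t^-}.$$

Since $|X_t|\le Z_t/2$, both $Y_t^\pm$ lie in $[Z_t/2,3Z_t/2]$. By (10), $Y^\pm_{t+1}\le CZ_t$. Lemma 5(a) and Definition 1 give $\mathbb E[Y_{t+1}^\pm-Y_t^\pm|\mathcal F_t]=O(d_t)$.

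Apply the identity

$$\sqrt{y'}-\sqrt y=\frac{y'-y}{2\sqrt y}-\frac{(y'-y)^2}{2\sqrt y\,(\sqrt{y'}+\sqrt y)^2}$$

to $Y^+$ and $Y^-$. Their squared increments sum to at least $2(X_{t+1}-X_t)^2$, so

$$\mathbb E[\Psi_{t+1}-\Psi_t|\mathcal F_t]\le\frac{Cd_t}{Z_t^{1/2}}-\frac{c\,\mathbb E[(X_{t+1}-X_t)^2|\mathcal F_t]}{Z_t^{3/2}}.\tag{14}$$

By Cauchy–Schwarz and Lemma 5(b),

$$
\begin{aligned}
\mathbb E[(X_{t+1}-X_t)^2|\mathcal G_t]&\ge\big(\mathbb E[\psi_i(\omega_{t+1})(X_{t+1}-X_t)|\mathcal G_t]\big)^2\\
&\ge c\,a_{ii}(t)^2q_{i,t}^2-C\,a_{ii}(t)q_{i,t}^2e_{i,t}^2 .
\end{aligned}
$$

Given $\mathcal F_t$, the subtracted term has mean at most $CZ_td_t$. Insert this bound into (14), sum over $t$ and $i$, and use $0\le\Psi_t\le2\sqrt{Z_t}$:

$$
\begin{aligned}
\mathbb E_u\sum_{t\in I}\sum_i\frac{a_{ii}(t)^2q_{i,t}^2}{Z_t^{3/2}}
&\le C\sqrt{Z_u}+C\,\mathbb E_u\sum_{t\in I}\frac{d_t}{\sqrt{Z_t}}\\
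&\le C\sqrt{Z_u}+C\sqrt{k\,\mathbb E_uW_I}.
\end{aligned}\tag{15}
$$

The last step uses $q_{i,t}/\sqrt{Z_t}\le\sqrt{q_{i,t}/p^*}$ and Cauchy–Schwarz.

Now let $[s,s']\subset I$ be a candidate interval that is a $\gamma$-epoch, with $Z_s>0$. Some agent $i$ and state $\theta\notin\Theta^*$ satisfy $\mu_{i,s}(\theta)\ge Z_s/|\Theta|$. Some $j\in\mathcal O_i$ has $\theta\notin\Theta_j^*$. At the time $t$ supplied by Definition 2, we have $a_{jj}(t)\ge\gamma$, and (10) gives $q_{j,t}\ge cZ_s$ and $Z_t\le CZ_s$. This epoch therefore contributes at least $c\sqrt{Z_s}$ to the sum on the left of (15).

The event that $[s,s']$ is an epoch depends only on $A(s),\dots,A(s')$, so it is independent of $Z_s$. Also $\mathbb E_u\sqrt{Z_s}\ge\mathbb E_u\sqrt{Z_v}$ by Lemma 4. Hence the left side of (15) is at least $cN(u,v)\mathbb E_u\sqrt{Z_v}$. Lemma 2 completes the proof. $\square$

### Proof of Theorem 2

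*Proof of (i).* By Lemma 4, $Z_t$ converges a.s. to some $Z_\infty$. By Assumptions II–III and (10), there is a.s. a time at which all agents give $\theta^*$ positive mass. By the Markov property, it suffices to start from such a profile at a fixed time $u$ and show that $\zeta:=\mathbb E_u\sqrt{Z_\infty}=0$.

Suppose $\zeta>0$. For $2^j\ge u$, let $k_j=\mathbb E_uK_{[2^j,2^{j+1})}$. Lemma 4 gives $\sum_jk_j<\infty$. Apply Lemma 3 on $[2^j,2^{j+1})$ and average over the starting profile. Jensen's inequality and (2) give

$$2^{-j/4}\big(N(2^{j+1})-N(2^j)\big)\le\frac C\zeta\Big(2^{-j/4}(1+k_j^{1/2})+k_j^{3/4}\Big).$$

The right side, as a sequence in $j$, belongs to $\ell^{4/3}$. Convolution with the summable sequence $(2^{-j/4})_{j\ge0}$ preserves $\ell^{4/3}$. Hence $\big(2^{-j/4}N(2^{j+1})\big)_j\in\ell^{4/3}$, and

$$\sum_t(N(t)/t)^{4/3}\le\sum_j\big(2^{-j/4}N(2^{j+1})\big)^{4/3}<\infty .$$

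This contradicts the hypothesis. So $Z_t\to0$ a.s., and (i) follows from $\mu_{i,t}(\Theta\setminus\Theta^*)\le Z_t/p^*$.

*Proof of (ii).* If the series converges, then (9) applied to $N$ gives $N(t)=o(t^{1/4})$, and the claim is trivial. By (i), we may therefore assume $Z_t\to0$ a.s.

When $Z_u\le p^*/2$, Lemma 4 gives $\mathbb E_uK_{[u,\infty)}\le4Z_u/p^*$. Lemma 3 then yields a constant $C_1$ with

$$N(u,v)\,\mathbb E_u\sqrt{Z_v}\le C_1\sqrt{Z_u}\,\big(1+(vZ_u)^{1/4}\big).\tag{16}$$

Fix $\delta\in(0,p^*/2]$ and put $\delta_r=2^{-r}\delta$. Choose a deterministic $v_0$ with $\mathbb E\sqrt{Z_{v_0}}\le\delta$. Let $v_{r+1}$ be the least $v>v_r$ such that

$$N(v_r,v)\ge2C_1\big(1+(v\delta_r)^{1/4}\big).$$

If there is none, set $v_{r+1}=\infty$ and stop. These times are deterministic.

For finite $v_r$, let $G_r=\{Z_{v_j}\le\delta_j\text{ for all }j<r\}$. By (16) and induction, $\mathbb E[\sqrt{Z_{v_r}};G_r]\le2^{-r}\delta$. The maximal inequality for the supermartingale $\sqrt{Z_t}$ gives

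$$\mathbb P\Big(G_r,\ \sup_{t\ge v_r}Z_t>\delta_r\Big)\le2^{-r/2}\sqrt\delta .$$

These probabilities sum to at most $4\sqrt\delta$. Outside the union of these events, induction shows that $Z_t\le\delta_r$ for all $r$ and all $t\ge v_r$.

For $v_r\le t<v_{r+1}$, the minimality of the times and (2) give

$$
\begin{aligned}
N(t)-N(v_0)&\le\sum_{j=0}^r\Big(2C_1\big(1+(t\delta_j)^{1/4}\big)+2\Big)\\
&\le(2C_1+2)(r+1)+C(\delta t)^{1/4}.
\end{aligned}
$$

Set $c=(\log2)/(2C_1+2)$. With probability at least $1-4\sqrt\delta$,

$$\limsup_{t\to\infty}\frac{\log Z_t+cN(t)}{t^{1/4}}\le C\delta^{1/4}.$$

Letting $\delta\downarrow0$ proves (ii). $\square$

## 5 APPLICATIONS

### 5.1 Learning with Increasingly Rare Epochs

**Corollary 1.** *Suppose Assumptions I–VII hold, $\theta^*$ is identifiable, and $\inf_k\mathbb P(D_k)>0$. If $t_{2k}=O(k^4\log^3k)$, then all agents learn the truth a.s. For every $b>3$, the same statement with $\log^bk$ in place of $\log^3k$ is false.*

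**Proof.** When $\inf_k\mathbb P(D_k)>0$, the bound $t_{2k}=O(k^4\log^bk)$ is equivalent to $N(t)=\Omega(t^{1/4}\log^{-b/4}t)$. The corresponding series is $\sum_t1/(t\log^{b/3}t)$, which diverges exactly when $b\le3$. Apply Theorems 1 and 2. $\square$

### 5.2 Optimality of the Rate

Neither term in Theorem 2(ii) can be improved, even in the coin model.

*The term $N(t)$.* Take any times $1\le s_1<s_2<\cdots$ that are at least two apart. Let $A(s_k+1)=A_{\rm obs}$, and let $A(t)=A_{\rm mix}$ at all other times. The intervals $[s_k,s_k+1]$ are $\frac13$-epochs, and Assumptions I–VII hold. Steps with $A_{\rm mix}$ leave $Z_t$ unchanged, so $Z_t\ge l_0^{N(t)}Z_0$ on every path.

*The term $o(t^{1/4})$.* No fixed function $g\ge1$ with $g(t)=o(t^{1/4})$ can replace it. Choose increasing times $s_j$ with $g(s_j)\le4^{-j}s_j^{1/4}$. Let $f(t)=\max_{j:s_j\le t}2^{-j}s_j^{1/4}$, with $f=0$ before $s_1$. Then

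$$\sum_t(f(t)/t)^{4/3}\le\sum_j2^{-4j/3}s_j^{1/3}\sum_{t\ge s_j}t^{-4/3}<\infty .$$

Theorem 1 gives a chain with $N(s_j)/g(s_j)\to\infty$ whose false beliefs stay bounded away from zero with high probability.

### 5.3 Learning with Perfectly Correlated Signals

Without Assumption VII, even periodic epochs are insufficient.

**Example 1.** Take the uniform prior on $\{\frac14,\frac12,\frac34\}$ with $\theta^*=\frac12$. Keep the marginals of the coin model, but let $\omega_{4,t}=1-\omega_{3,t}$ under $\theta^*$. Let $A_{\rm sw}$ have entries $\frac12$ between $\{1,2\}$ and $\{3,4\}$, and zeros elsewhere. Set $A(0)=A(1)=A_{\rm mix}$. Afterward, use $A_{\rm sw}$ at even times and $A_{\rm obs}$ at odd times.

Assumptions I–VI hold, since every $[4k,4k+3]$ with $k\ge1$ is a $\frac12$-epoch with $\mathcal O_i=\{3\}$. The posteriors of agents 3 and 4 average to the prior, so each use of $A_{\rm sw}$ restores all four priors. Every agent's belief in $\theta^*$ equals $\frac13$ forever.

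## 6 CONCLUSIONS AND FUTURE DIRECTIONS

On independent Class $\mathcal P^*$ chains, the recurrence of $\gamma$-epochs does not ensure learning. Under Assumptions I–VII and identifiability, the epoch counts that guarantee learning are exactly those for which $N(t)/t$ is not in $\ell^{4/3}$. Up to an error of $o(t^{1/4})$ in the exponent, false beliefs decay exponentially in $N(t)$.

We leave two questions open.

1. ***Dependent Chains:*** Theorem 1 also rules out the extension to dependent chains conjectured in [3], unless a further hypothesis is added. We do not know whether Theorem 2 extends to such chains.
2. ***Smaller Networks:*** Our construction uses four agents. The threshold may be lower for two or three.

## Appendix: Relevant Lemmas

The first lemma is the martingale argument of [1] and [3, Lemma 2], with the relative entropy term retained. Let $H_t=-\sum_i\pi_i(t)\log\mu_{i,t}(\Theta^*)$.

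**Lemma 4.** *The processes $Z_t$ and $\sqrt{Z_t}$ are supermartingales. If $H_u<\infty$, then $\mathbb E_uK_{[u,\infty)}\le2H_u/p^*$. If $Z_u\le p^*/2$, then $H_u\le2Z_u$.*

**Proof.** A Bayesian update multiplies $\mu_{i,t}(\Theta^*)$ by $l_i^*(\omega_{i,t+1})/m_{i,t}(\omega_{i,t+1})$. Given $\mathcal G_t$, the logarithm of this factor has mean $D(l_i^*\|m_{i,t})\ge e_{i,t}^2/2$, by Pinsker's inequality. By Jensen's inequality, the factor itself has mean at least one. Together with Definition 1, this shows that $Z_t$ is a supermartingale. So is $\sqrt{Z_t}$, by concavity.

Convexity of $-\log$, applied to (1), similarly gives

$$\mathbb E[H_{t+1}|\mathcal F_t]\le H_t-\tfrac12\sum_i\pi_i(t+1)\bar a_i(t)e_{i,t}^2 .$$

Sum over $t$ and use $H_t\ge0$. The last assertion follows from $-\log(1-z)\le2z$ on $[0,\frac12]$. $\square$

**Lemma 5.** *(a) For every $g:\Theta\to[-2,2]$ and every agent $j$,*

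$$\mathbb E[\mu_{j,t+1}(g)|\mathcal F_t]=\sum_k\bar A(t)_{jk}\,\mu_{k,t}(g)+O(d_t).$$

*(b) For each agent $i$, there are functions $\psi_i:S\to[-1,1]$ and $h_i:\Theta\to[-\frac12,\frac12]$, depending only on the signal structure, with the following properties.*

- *$\mathbb E\psi_i(\omega_t)=0$.*
- *$h_i$ vanishes exactly on $\Theta_i^*$, so that $\mu_{i,t}(h_i^2)\ge cq_{i,t}$.*
- *$|\mu_{i,t}(h_i)|\le e_{i,t}$.*
- *For every agent $j$,*

$$\mathbb E[\psi_i(\omega_{t+1})\,\mu_{j,t+1}(h_i)|\mathcal G_t]=1_{\{j=i\}}\,a_{ii}(t)\big(\mu_{i,t}(h_i^2)+O(q_{i,t}e_{i,t})\big).$$

**Proof.** (a) Since $l_j(\cdot|\theta)$, $l_j^*$ and $m_{j,t}$ each sum to one,

$$\mathbb E[\mathrm{BU}_{j,t+1}(\theta)|\mathcal G_t]-\mu_{j,t}(\theta)=\mu_{j,t}(\theta)\sum_s\frac{\big(l_j(s|\theta)-m_{j,t}(s)\big)\big(l_j^*(s)-m_{j,t}(s)\big)}{m_{j,t}(s)}.$$

Moreover,

$$\sum_\theta\mu_{j,t}(\theta)\sum_s|l_j(s|\theta)-m_{j,t}(s)|\le2q_{j,t}+e_{j,t}\le4q_{j,t}.$$

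The absolute values of the first display therefore sum over $\theta$ to at most $4q_{j,t}e_{j,t}/l_0$. Substitute in (1) and average over $A(t)$.

(b) Choose $\phi:S_i\to\mathbb R$ that is not orthogonal to any of the finitely many nonzero vectors $l_i(\cdot|\theta)-l_i^*$. Subtract a constant so that $\sum_sl_i^*(s)\phi(s)=0$. Using Assumption VII, define

$$h_i(\theta)=\sum_sl_i(s|\theta)\phi(s),\qquad\psi_i(s_1,\dots,s_n)=\phi(s_i)\,\frac{\prod_jl_j^*(s_j)}{l(s_1,\dots,s_n|\theta^*)}.$$

Scale $\phi$ so that $|\phi|\le\frac12$ and $|\psi_i|\le1$. The first three properties follow, since $\mu_{i,t}(h_i)=\sum_s\phi(s)(m_{i,t}(s)-l_i^*(s))$.

For any $F:S_j\to\mathbb R$, the expectation $\mathbb E[\psi_i(\omega_{t+1})F(\omega_{j,t+1})]$ is zero if $j\ne i$. It equals $\sum_sl_i^*(s)\phi(s)F(s)$ if $j=i$. Given $\mathcal G_t$, the belief $\mu_{j,t+1}$ depends only on $\omega_{j,t+1}$. The conditional expectation in the fourth property thus vanishes for $j\ne i$. For $j=i$, it equals

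$$a_{ii}(t)\sum_\theta h_i(\theta)\mu_{i,t}(\theta)\sum_s\phi(s)\,l_i(s|\theta)\frac{l_i^*(s)}{m_{i,t}(s)} .$$

The inner sum is $h_i(\theta)+O(e_{i,t})$, and $\mu_{i,t}(|h_i|)\le q_{i,t}$. This completes the proof. $\square$
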